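# An Iterated-Logarithm Law for the Regret of Adaptive Control of Unknown Linear Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic control of a switched system with standard Gaussian process noise, unknown modes and unknown switching times. The modes lie in a known compact set of stabilizable systems that is the closure of its interior. The mode sequence is fixed in advance, switches at most $N$ times in $T$ steps, and respects a constant dwell time determined by that set. We prove that, as $N$ and $T/N$ tend to infinity, the minimax expected regret is
$$(1+o(1))\sqrt{8m\bar\gamma\,NT\log\log(T/N)},$$
where $m$ is the number of inputs and $\bar\gamma$ is explicit in the Riccati solution. The lower bound covers all causal controllers. The upper bound comes from a policy gradient controller that knows $T/N$ and probes faster whenever sliding window data contradict its model. The same order holds for every $N\ge1$ when $T/N$ is large. The iterated logarithm disappears if switches are announced.

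## I. Introduction

A controller for a plant that may change must keep checking its model. In closed loop this is costly, because some changes are invisible under the current feedback and only probing reveals them.

Data-driven control of changing linear plants has mainly addressed stability [4]–[6]. Laurent, Zhao, Eising and Dörfler [1] apply policy gradient adaptive control (PGAC) [2], [3] to systems whose modes and switching times are both unknown. They combine a sliding window with persistent probing, and derive state bounds for noise-free plants with small jumps and a dwell time. They leave performance to future work. We ask what the best achievable performance is, and how the probing and the windows should be chosen to reach it.

For time-invariant plants, the optimal regret of the adaptive linear quadratic regulator (LQR) is $\sqrt T$ up to logarithmic factors [7], [8]. Exact asymptotics are known for a particular algorithm [9], and a sharp minimax constant is known for a scalar probing experiment [10]. The switching regret in [12] concerns a controller that decides when to switch. The closest work is that of Luo, Gupta and Kolar [11]. Given a sequence of stabilizing gains, they obtain regret $\sqrt{NT}\,\mathrm{polylog}(T)$ for $N$ unannounced switches. This leaves open the exact order, the constant, and whether ignorance of the switching times affects the order at all.

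We answer these questions for a known switching budget, under the assumptions in the abstract. Unknown switching times raise the regret from $O(\sqrt{NT})$ to order $\sqrt{NT\log\log(T/N)}$, already for one switch. When $N$ is also large, we determine the leading constant. Jumps may be as large as the mode set allows, and no stabilizing gain for the true plant is supplied.

The lower bound rests on one observation: at most time scales, the probing rate of *any* controller can be predicted from its own past. The prediction fails with probability $O(1/\log T)$. A switch at such a scale must therefore supply about $\log\log T$ nats of evidence before the probing can speed up.

Several ingredients are borrowed. The prediction argument adapts an idea of Drucker [13]; see also [14]. The invisible perturbations are those of [8], and the change of measure follows quickest detection theory [15]. The controller uses variable-rate sampling [16], window tests [17] and a search through a finite list of gains [18]. Tests at many scales also appear in [11]. Iterated logarithms are known in offline estimation of piecewise constant signals [20], where the sampling cannot be adapted.

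Section II collects facts about the LQR. Section III presents the controller and the results, Section IV gives an example, and Section V concludes. The Appendix contains the proofs.

## II. Preliminaries

### A. The LQR and policy gradient methods

Fix $Q,R\succ0$ and write $\Theta=[A,B]\in\mathbb R^{n\times(n+m)}$. A stabilizing gain $K$ has cost
$$C(K,\Theta)=\mathrm{Tr}\big((Q+K^\top RK)\Sigma_K\big),\qquad \Sigma_K=I+(A+BK)\Sigma_K(A+BK)^\top .$$
For stabilizable $\Theta$, let $P$ be the stabilizing solution of the Riccati equation, and put
$$S=R+B^\top PB,\quad K^*=-S^{-1}B^\top PA,\quad F=A+BK^*,\quad \Sigma=\Sigma_{K^*},\quad C^*=\mathrm{Tr}\,P .$$
These are smooth functions of $\Theta$ on the open set of stabilizable pairs. Completing the square gives
$$C(K,\Theta)-C^*(\Theta)=\|S^{1/2}(K-K^*)\Sigma_K^{1/2}\|_F^2. \tag{1}$$

**Lemma 1** ([3, Theorem 7 and its proof]). *Let $\Theta$ range over a compact set of stabilizable pairs, and fix $\bar C$. For every sufficiently small $\eta>0$ there is $\lambda<1$ such that, whenever $C(K_0,\Theta)\le\bar C$, the iterates $K_{j+1}=K_j-\eta\nabla C(K_j,\Theta)$ satisfy*
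$$C(K_j,\Theta)-C^*(\Theta)\le\lambda^j\big(C(K_0,\Theta)-C^*(\Theta)\big).$$

### B. Changes that feedback does not reveal

The perturbation $[-\Delta K^*,\Delta]$ leaves the closed loop under $K^*$ unchanged, but it moves the optimal gain.

**Lemma 2** (cf. [8]). *The derivative of $K^*$ at $\Theta$ in the direction $[-\Delta K^*,\Delta]$ is $-S^{-1}\Delta^\top PF$.*

The worst such direction is measured by
$$\gamma(\Theta)=\|PF\Sigma F^\top P\|=\|P(\Sigma-I)P\|,$$
where $\|\cdot\|$ is the spectral norm. Since $RK^*=-B^\top PF$, the equality $F=0$ forces $A=0$. Thus $\gamma(\Theta)>0$ whenever $A\ne0$.

## III. Sharp regret for linear switched systems

### A. Problem formulation and a PGAC method with adaptive probing

Consider
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_0=0,$$
with independent $w_t\sim\mathcal N(0,I_n)$. The sequence $\Theta_t=[A_t,B_t]$ is deterministic and unknown. A *switch* is a time $t$ with $\Theta_t\ne\Theta_{t-1}$. A controller chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and an independent random seed. These variables generate the $\sigma$-field $\mathcal F_t$. As in [11], the regret is
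$$\mathrm{Reg}_T=\mathbb E\sum_{t<T}\big(x_t^\top Qx_t+u_t^\top Ru_t-C^*(\Theta_t)\big).$$

**Assumption 1.** All modes lie in a known nonempty compact set $\mathcal M$ of stabilizable pairs, and $\mathcal M$ is the closure of its interior.

Put $\bar\gamma=\max_{\mathcal M}\gamma>0$. By compactness there are gains $K^1,\dots,K^q$ and an integer $j_0$ such that each $\Theta\in\mathcal M$ has an index $i(\Theta)$ with
$$\|(A+BK^{i(\Theta)})^{j_0}\|\le1/4 .$$

A *recovery to level $\bar x$* applies these gains in periods of $j_0$ steps. It keeps the current gain after a period that at least halves $\|x\|$, and otherwise moves cyclically to the next gain. It ends as soon as $\|x_t\|\le\bar x$, possibly at once.

**Lemma 3.** *There are $\tau_0,\bar x_0,c>0$ and $\lambda\in(0,1)$ with the following property. Suppose that switches are at least $\tau_0$ steps apart and that $\bar x\ge\bar x_0$. Let a recovery start at a stopping time $s$, with any of the $q$ gains, and end at $s'$. Then*
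$$\|x_t\|^2\le c\lambda^{t-s}\|x_s\|^2+c\sum_{s\le j<t}\lambda^{t-j}\|w_j\|^2\qquad(s\le t\le s'), \tag{2}$$
$$\mathbb E\Big[\sum_{s\le t<s'}\|x_t\|^2\,\Big|\,\mathcal F_s\Big]\le c\|x_s\|^2\,\mathbf 1\{\|x_s\|>\bar x\}. \tag{3}$$

**Assumption 2.** Consecutive switches are at least $\tau_0$ steps apart, where $\tau_0$ is the constant of Lemma 3.

Let $\mathcal R(T,N)$ be the infimum over controllers of the supremum of $\mathrm{Reg}_T$ over sequences that satisfy both assumptions and have at most $N$ switches. The controller may depend on $\mathcal M$, $T$ and $N$.

Our controller has an accuracy parameter $\varepsilon$, a stepsize $\eta$, and a nominal time $\tau$ between switches. Set
$$L=\log\log\tau,\qquad H=\lceil\sqrt\tau\,\rceil,\qquad \bar H=\lceil L^{1/4}H\rceil,\qquad D=\Big\lceil\varepsilon^2\sqrt{m\tau/(2\bar\gamma L)}\,\Big\rceil .$$
The window lengths and thresholds are
$$\mathcal W=\{\lceil(1+\varepsilon)^j\rceil:j\ge0\}\cap[\sqrt L,\bar H],\qquad b_h=\begin{cases}\sqrt L,&h\le L^2,\\ 2(1+\varepsilon)^3L,&h>L^2.\end{cases}$$

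Time is divided into *rounds*, each producing one regressor $\phi$ and one residual $y$. For a window $W$ of $h$ consecutive rounds, define
$$V_W=\sum_W\phi\phi^\top,\qquad \Lambda_W=\Big\|\Big(\sum_Wy\phi^\top\Big)(V_W+\varepsilon hI)^{-1/2}\Big\|_F^2 .$$

---

**Algorithm 1: PGAC with adaptive probing**

Initialize with any $\hat\Theta\in\mathcal M$ and $K=K^{i(\hat\Theta)}$. Repeat the following *cycle*.

- **Calibration.** Run $H$ rounds. Compute the least-squares estimate of $[A,B]$ from their probing steps, and let $\hat\Theta$ be a nearest point of $\mathcal M$.
- **Policy update.** Set $K=K^{i(\hat\Theta)}$. Run $H$ rounds, each followed by $K\leftarrow K-\eta\nabla C(K,\hat\Theta)$.
- **Monitoring.** Run $\bar H$ rounds. The $j$-th raises an *alarm* if, for some $h\in\mathcal W$ with $h\le j$, the window $W$ of the latest $h$ rounds, including the current one, has $\Lambda_W>b_h$.

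A *round* consists of four parts.

1. Apply $u=Kx$ for one step.
2. *Probe.* Apply $u=Kx+\varepsilon S(\hat\Theta)^{-1/2}\xi$, with a fresh $\xi$ uniform on $\{\pm1\}^m$. Observe the next state $x^+$, and store $\phi=(x,\xi)$ and $y=x^+-\hat Ax-\hat Bu$.
3. *Pause,* only in a monitoring round without alarm. Apply $u=Kx$ for $D$ steps. Before each step, add $\|x\|^2$ to a counter that starts at zero, and abort the pause if the counter exceeds $D/\varepsilon$.
4. Recover to level $\varepsilon^{-2}$.

---

An alarm changes neither the model nor the gain. It only brings the next probe forward. False alarms are therefore cheap, which permits thresholds of order $\log\log\tau$.

### B. Regret analysis

Assumptions 1 and 2 are in force throughout.

**Theorem 1 (Minimax regret).** *For every $\delta>0$ there are $\tau_\delta$ and $N_\delta$ such that, for all $N\ge1$ and $T\ge\tau_\delta N$,*
$$\frac13\le\frac{\mathcal R(T,N)}{\sqrt{8m\bar\gamma\,NT\log\log(T/N)}}\le1+\delta .$$
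*If also $N\ge N_\delta$, the ratio is at least $1-\delta$.*

The upper bound follows from the next result with $\tau=T/N$.

**Theorem 2 (Performance of Algorithm 1).** *There are $c,\varepsilon_0,\eta_0>0$, depending only on $(\mathcal M,Q,R)$, with the following property. Fix $0<\varepsilon\le\varepsilon_0$ and $0<\eta\le\eta_0$, and let $\tau$ be sufficiently large. For every $T\ge\tau$ and every sequence with $N\ge0$ switches,*
$$\mathrm{Reg}_T\le(1+c\varepsilon)\sqrt{\frac{2m\bar\gamma\log\log\tau}{\tau}}\;(T+N\tau).$$
*Moreover, $\sup_t\mathbb E\|x_t\|^2\le c_\varepsilon\sqrt\tau$, where $c_\varepsilon$ also depends on $\varepsilon$.*

The term in $T$ pays for probing, and the term in $N\tau$ pays for late detection. No controller escapes this trade-off, even if it knows the initial plant.

**Theorem 3 (One switch).** *Let $\Theta$ be an interior point of $\mathcal M$ with $A\neq0$, let $\delta>0$, and let $T$ be sufficiently large. Suppose that a controller has regret at most $\rho\in[T^{1/2},T^{3/5}]$ on the constant sequence $\Theta$. Then, on some sequence that starts at $\Theta$ and has one switch of norm at most $\delta$,*
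$$\mathrm{Reg}_T\ge(2-\delta)\,m\gamma(\Theta)\,\frac{T\log\log T}{\rho}.$$

Under a minimum dwell time, as assumed in [1], we obtain the optimal order.

**Corollary 1 (Dwell time).** *For large $\tau$ and all $T\ge\tau$, the minimax regret over sequences whose switches are at least $\tau$ steps apart lies between two positive constant multiples of $T\sqrt{\log\log\tau/\tau}$.*

The iterated logarithm is caused by the unknown switching times.

**Proposition 1 (Announced switches).** *Suppose that the controller is told when each switch occurs, but not the new mode. For $N\ge1$ and large $T/N$, it can achieve regret at most $c\sqrt{NT}$, where $c$ depends only on $(\mathcal M,Q,R)$.*

We close this section with the scope of these results.

**Comparison with earlier bounds.** The sequences in our lower bounds stay arbitrarily close to one plant, so a single known gain stabilizes them all. The bounds therefore also apply in the setting of [11], whose logarithmic factors cannot be removed entirely. The upper bounds rest on different assumptions: [11] needs stabilizing gains for the true plant, but needs neither $N$ nor a dwell time.

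**Computation.** Algorithm 1 takes at most one gradient step per sample. These steps only compute the certainty-equivalent gain, and any uniformly linearly convergent solver would serve. The list of recovery gains may be long, and the projection onto $\mathcal M$ may be nonconvex.

**Limitations.** The results are asymptotic, and the error terms decay very slowly. The constant is proved sharp only as $N\to\infty$. We do not treat switching that reacts to the trajectory.

## IV. Example

Take $n=m=1$, $Q=R=1$ and the integrator $x_{t+1}=x_t+bu_t+w_t$. The Riccati equation gives $b^2P(P-1)=1$ and $F=(P-1)/P$. Hence
$$\gamma=\frac{P^2F^2}{1-F^2}=\frac1{|b|^3\sqrt{b^2+4}} .$$

Let $\mathcal M=\{[a,b]:|a-1|\le\delta,\ b_0\le|b|\le b_1\}$, with $\delta>0$ and $0<b_0<b_1$. The actuator may change sign, so no single gain stabilizes all modes. Theorem 1 still applies. As $\delta\to0$, its constant $\sqrt{8\bar\gamma}$ tends to $\sqrt8\,b_0^{-3/2}(b_0^2+4)^{-1/4}$. The weakest actuator thus sets the leading term, and the possibility of sign reversals does not change it.

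## V. Conclusions

We have determined the asymptotic minimax regret of the adaptive LQR under many rare, unannounced switches within a known compact mode set. A policy gradient controller approaches it by letting sliding window tests set the probing rate. The exact constant for fixed $N$, and the exact order when $N$ is unknown, remain open.

## Appendix: Proofs

Constants $c$ depend only on $(\mathcal M,Q,R)$, and constants $c_\varepsilon$ may also depend on $\varepsilon$. Both may change from line to line. We take $\varepsilon$ small and fixed. The symbol $o(1)$ refers to $\tau\to\infty$ (to $\ell\to\infty$ in Lemma 9), uniformly in the mode sequence and the past.

### A. A regret identity and proof of Lemma 2

Define the *loss* at time $t$ by
$$a_t=\|S(\Theta_t)^{1/2}(u_t-K^*(\Theta_t)x_t)\|^2,$$
and write $P_t=P(\Theta_t)$. The Riccati equation gives
$$x_t^\top Qx_t+u_t^\top Ru_t+\mathbb E[x_{t+1}^\top P_tx_{t+1}\mid\mathcal F_t]=x_t^\top P_tx_t+\mathrm{Tr}\,P_t+a_t .$$
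Whenever the regret is finite, summation yields
$$\mathrm{Reg}_T=\mathbb E\sum_{t<T}a_t+\sum_{0<t<T}\mathbb E\,x_t^\top(P_t-P_{t-1})x_t-\mathbb E\,x_T^\top P_{T-1}x_T. \tag{4}$$

For Lemma 2, write $K=K^*$ and differentiate
$$P=Q+K^\top RK+F^\top PF,\qquad RK+B^\top PF=0 .$$
In the given direction $\dot F=B\dot K$. Using the second equation in the derivative of the first gives $\dot P=F^\top\dot PF$, so $\dot P=0$. The derivative of the second then reads $S\dot K+\Delta^\top PF=0$. ∎

### B. Proof of Lemma 3 (Recovery)

Let $r_k$ be the state norm at the start of period $k$, and let $\omega_k$ be the sum of $\|w_t\|$ over that period. There is $\beta\ge1$ such that $\|x_t\|\le\beta(r_k+\omega_k)$ during the period and at its end. If the mode is a constant $\Theta$ and the gain is $K^{i(\Theta)}$, then also $r_{k+1}\le r_k/4+\beta\omega_k$.

Let $d_k\in\{0,\dots,q-1\}$ be the number of cyclic moves from the current gain to $K^{i(\Theta)}$, where $\Theta$ is the mode at the start of period $k$. Put $U_k=(2\beta)^{d_k}r_k$. If the mode is constant through the start of period $k+1$, there are three cases.

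- The norm is halved. Then $U_{k+1}\le U_k/2$.
- It is not halved and $d_k>0$. Then $d_{k+1}=d_k-1$, so $U_{k+1}\le U_k/2+c\omega_k$.
- It is not halved and $d_k=0$. Then $r_k/2<r_{k+1}\le r_k/4+\beta\omega_k$, so $U_{k+1}\le c\omega_k$.

In any other period, $U_{k+1}\le(2\beta)^qU_k/2+c\omega_k$. At most $1+kj_0/\tau_0$ of any $k$ consecutive periods are of this kind. Choose $\tau_0$ so that $(2\beta)^{qj_0/\tau_0}\le3/2$. Then every product of $k$ consecutive multipliers is at most $(2\beta)^q(3/4)^k$. Iteration and the Cauchy–Schwarz inequality give (2).

For (3), let $s''=\min(s',s+j)$ and $X=\sum_{s\le t<s''}\|x_t\|^2$. Then $X\ge\bar x^2(s''-s)$. Summing (2) and using Wald's identity gives
$$\mathbb E[X\mid\mathcal F_s]\le c\|x_s\|^2+c\,\mathbb E[s''-s\mid\mathcal F_s]\le c\|x_s\|^2+c\bar x^{-2}\,\mathbb E[X\mid\mathcal F_s].$$
Take $\bar x_0^2=2c$ and let $j\to\infty$. If $\|x_s\|\le\bar x$, the sum is empty. ∎

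### C. Proof of Theorem 2 (Upper bound)

The costs $C(K^{i(\Theta)},\Theta)$ are uniformly bounded. By Lemma 1 and (1), all gains used are bounded, and for large $\tau$,
$$\|K-K^*(\hat\Theta)\|\le1/\tau\quad\text{during monitoring}. \tag{5}$$

Let $\Omega_t=\sum_{j<t}\lambda^{t-j}\|w_j\|^2$, with $\lambda$ from Lemma 3. Every round starts with $\|x\|\le\varepsilon^{-2}$, and every pause step starts with $\|x\|^2\le D/\varepsilon$. Hence $\|x_t\|^2\le c_\varepsilon(D+\Omega_t)$ up to the start of the recovery. By (2), the same holds during the recovery with a larger constant. Thus
$$\sup_t\mathbb E\|x_t\|^2\le c_\varepsilon D, \tag{6}$$
which proves the state bound.

Given the past at the start of a round, $\phi$ has uniformly bounded moments of each order. The noise in part 1 of the round ensures $I\preceq\mathbb E\phi\phi^\top\preceq\kappa I$, where $\kappa\geq 1$ depends on $\varepsilon$. Call a window of length $h$ *regular* if
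$$(1-\varepsilon)hI\preceq V_W\preceq2\kappa hI .$$
With $w$ denoting the noise of the probing step, put
$$Z_W=\sum_Ww\phi^\top,\qquad \Lambda^0_W=\|Z_W(V_W+\varepsilon hI)^{-1/2}\|_F^2 .$$

**Lemma 4.** *Given the past at the start of $W$,*
$$\Pr(W\text{ is not regular})\le c_\varepsilon h^{-2},\qquad \mathbb E\|Z_W\|_F^4\le c_\varepsilon h^2,\qquad \Pr(\Lambda^0_W\ge z)\le c_\varepsilon e^{-z/(2+2\varepsilon)} .$$

*Proof.* Both $Z_W$ and $V_W$ minus its compensator are sums of $h$ martingale differences with bounded fourth moments. The first two claims follow from the inequalities of Burkholder and Markov.

For the third we use the method of mixtures [19]. For each fixed matrix $X$, the variable $\exp(\mathrm{Tr}\,X^\top Z_W-\frac12\mathrm{Tr}\,XV_WX^\top)$ has mean one. Integrating over $X$ with independent $\mathcal N(0,1/(\varepsilon h))$ entries gives
$$\mathbb E\big[e^{\Lambda_W^0/2}\det(I+V_W/(\varepsilon h))^{-n/2}\big]=1 .$$
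Each moment of the determinant is bounded uniformly in $h$. Hölder's inequality therefore gives $\mathbb E\,e^{\Lambda^0_W/(2+2\varepsilon)}\le c_\varepsilon$. ∎

In Lemmas 5–7, the mode is a constant $\Theta$ from the start of the round or cycle considered. Expectations are conditional on the past at that time. Write
$$\Theta-\hat\Theta=[\tilde A,\tilde B],\qquad \hat S=S(\hat\Theta),\qquad \Psi=[\Psi_1,\Psi_2]=[\tilde A+\tilde BK,\ \varepsilon\tilde B\hat S^{-1/2}],\qquad\psi=\|\Psi\|_F^2 .$$
Then $y=\Psi\phi+w$, and $c_\varepsilon^{-1}\|\Theta-\hat\Theta\|^2\le\psi\le c\|\Theta-\hat\Theta\|^2$.

For $v\ge(1-\varepsilon)h$ we have $(1-\varepsilon)^2h\le v^2/(v+\varepsilon h)\le v$. A regular monitoring window with constant mode therefore satisfies
$$(1-\varepsilon)\sqrt{\psi h}-\sqrt{\Lambda_W^0}\le\sqrt{\Lambda_W}\le\sqrt{2\kappa\psi h}+\sqrt{\Lambda^0_W}. \tag{7}$$

Fix $r>0$ such that the matrices $A+BK$ with $\Theta\in\mathcal M$ and $\|K-K^*(\Theta)\|\le r$ are uniformly exponentially stable. Call such a gain *close*. For a close gain, (1) shows that $\Gamma=C(K,\Theta)-C^*(\Theta)$ is comparable to $\|K-K^*(\Theta)\|^2$.

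**Lemma 5.** *Let $p$ be the probability that a round enters its pause.*

*(a) The expected loss of the round is at most $c_\varepsilon(1+pD)$.*

*(b) If $K$ is close, an abort has probability $o(1)$, and the expected loss is at most*
$$\varepsilon^2\,\mathrm{Tr}(\hat S^{-1}S)+c\varepsilon^4+pD\Gamma+c_\varepsilon\big(\Gamma+\sqrt{1-p}\big)+o(1).$$

*Proof.* (a) Parts 1 and 2 have expected loss at most $c_\varepsilon$, and end in a state $x^+$ with bounded moments. A pause has loss at most $cD/\varepsilon$. Given the past at its start, its final state has second moment at most $\|x^+\|^2+c_\varepsilon D$. During recovery $a_t\le c\|x_t\|^2$, so (3) completes the bound.

(b) Let $\check x_0,\dots,\check x_{D+2}$ be the states that would result if the pause were entered and never aborted. Parts 1 and 2 have expected loss at most $\varepsilon^2\mathrm{Tr}(\hat S^{-1}S)+c_\varepsilon\Gamma$. Given the past at the start of the pause, the covariances of the later $\check x_j$ are at most $\Sigma_K$. By (1), the conditional loss of the pause is at most $D\Gamma+c\Gamma\|\check x_2\|^2$.

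By stability, $X=\sum_j\|\check x_j\|^2\le c(\varepsilon^{-4}+\chi)$, where $\chi$ is chi-square with $n(D+2)$ degrees of freedom. An abort requires $X>D/\varepsilon$. For small $\varepsilon$, both the probability of this event and $\mathbb E[X;X>D/\varepsilon]$ are $o(1)$.

By (3), the recovery contributes the following.

- After an abort, it contributes $o(1)$.
- After a full pause, it contributes at most $c\varepsilon^4\,\mathbb E\|\check x_{D+2}\|^4\le c\varepsilon^4+o(1)$.
- Without a pause, it contributes at most $c\,\mathbb E[\|\check x_2\|^2;\text{no pause}]\le c_\varepsilon\sqrt{1-p}$. ∎

Put $\varrho=\sqrt{2m\bar\gamma L/\tau}$. The parameter choices give
$$m\varepsilon^2/D\le\varrho,\qquad 2\bar\gamma LD/\varepsilon^2=(1+o(1))\varrho\tau,\qquad \bar H+D\sqrt L=o(\varrho\tau). \tag{8}$$

**Lemma 6.** *From the start of any round, whatever the past, the expected loss until the end of the cycle is at most $(1+c\varepsilon)\varrho\tau$.*

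*Proof.* The rounds before monitoring cost at most $c_\varepsilon H$. Condition on the past at the first remaining monitoring round, and number the rounds from there. The matrix $\Psi$ is now fixed. Let $\nu$ be the number of pauses entered. By Lemma 5, the expected loss is at most
$$c_\varepsilon\bar H+D\,\Gamma'\,\mathbb E\nu, \tag{9}$$
where $\Gamma'=\Gamma$ if $K$ is close and $\Gamma'=c_\varepsilon$ otherwise. Since $K^*$ is Lipschitz on $\mathcal M$, (5) gives $\Gamma'\le c_\varepsilon(\psi+\tau^{-2})$ in both cases. Terms of order $\tau^{-2}$ in $\Gamma'$ contribute $o(1)$, because $\nu\le\bar H$. We may thus assume $\psi>0$.

For $2\sqrt L\le j\le\bar H$, choose $h\in\mathcal W$ with $j/(1+\varepsilon)\le h\le j$. Suppose that
$$(1-2\varepsilon)^2\psi h\ge b_h. \tag{10}$$
By (7), round $j$ can then pause only if its window of length $h$ is irregular or has $\Lambda^0_W\ge\varepsilon^2\psi h$. By Lemma 4, this has probability at most $c_\varepsilon(j^{-2}+e^{-\varepsilon^2\psi j/8})$. Recall that $\psi$ is bounded. If (10) holds for all $j\ge j^*$, with $j^*\ge2\sqrt L$, it follows that
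$$\psi\,\mathbb E\nu\le\psi j^*+c_\varepsilon .$$

*Case $\psi\ge L^{-1/2}$.* Condition (10) holds automatically for $h>L^2$, so we can take $j^*=c\sqrt L/\psi$. Then (9) is at most $c_\varepsilon(\bar H+D\sqrt L)=o(\varrho\tau)$.

*Case $\psi<L^{-1/2}$.* We can take $j^*=(2+c\varepsilon)L/\psi$. Let hats denote Riccati quantities at $\hat\Theta$, and decompose
$$\Theta-\hat\Theta=[\tilde A+\tilde B\hat K^*,\,0]+[-\tilde B\hat K^*,\,\tilde B].$$
Taylor's formula, Lemma 2 and (5) give
$$\hat S^{1/2}(K^*(\Theta)-K)\hat\Sigma^{1/2}=-\varepsilon^{-1}\Psi_2^\top\hat P\hat F\hat\Sigma^{1/2}+E,\qquad\|E\|_F\le c\sqrt\psi+c_\varepsilon\psi+c/\tau .$$
The first term has Frobenius norm at most $\sqrt{\bar\gamma\psi}/\varepsilon$. Moreover, $K$ is close, $S=\hat S+o(1)$ and $\Sigma_K=\hat\Sigma+o(1)$. By (1),
$$\Gamma\le(1+c\varepsilon)\bar\gamma\psi/\varepsilon^2+c_\varepsilon\tau^{-2}.$$
Insert this into (9) and use (8). ∎

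**Lemma 7.** *A whole cycle has expected loss at most $(1+c\varepsilon)m\varepsilon^2\bar H$. With probability $1-o(1)$, it lasts at least $(1-\varepsilon)\bar HD$ steps.*

*Proof.* The first $2H$ rounds cost at most $c_\varepsilon H=o(\bar H)$. If the calibration window $W$ is regular, the least-squares formula gives
$$\|\hat\Theta-\Theta\|\le c_\varepsilon\|Z_W\|_F/H, \tag{11}$$
since projection onto $\mathcal M$ at most doubles the error.

Call the calibration *good* if $W$ is regular and $\|Z_W\|_F^2\le L^{1/4}H$. By Lemma 4, this fails with probability at most $c_\varepsilon L^{-1/2}$. By Lemma 6, failure contributes at most $c_\varepsilon L^{-1/2}\varrho\tau=o(\bar H)$.

After a good calibration, $\psi$ and $\Gamma$ are at most $c_\varepsilon L^{1/4}/H$ during monitoring. Thus $D\Gamma=o(1)$, and $\psi h=o(b_h)$ uniformly over $h\in\mathcal W$. By (7), an alarm requires a window that is irregular or has $\Lambda_W^0\ge b_h/(1+\varepsilon)$.

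There are at most $c_\varepsilon\log L$ window lengths up to $L^2$, and at most $c_\varepsilon e^L$ in total. Each monitoring round therefore raises an alarm with probability at most
$$c_\varepsilon\Big(\sum_{h\ge\sqrt L}h^{-2}+e^{-\sqrt L/8}\log L+e^Le^{-(1+\varepsilon)L}\Big)=o(1).$$
By Lemma 5(b) and Jensen's inequality, its expected loss is at most $m\varepsilon^2+c\varepsilon^4+o(1)$. It completes a pause with probability $1-o(1)$, so Markov's inequality gives the claim on duration. ∎

We now allow switches. At the start of each cycle and at each switch, consider the *frozen run*, which keeps the current mode forever and uses the same noise. It agrees with the true run until the next switch. Losses are nonnegative, so the total loss is at most the sum of the losses of these frozen runs, each followed to the end of its cycle.

After a switch at time $t$, the rest of the current round costs at most $c_\varepsilon(D+\|x_t\|^2)$ in conditional mean. This follows as in Lemma 5(a). If a recovery is in progress, apply (3) from the start of its next period. By (6), (8) and Lemma 6, each switch contributes at most $(1+c\varepsilon)\varrho\tau$.

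Let $n_c\le T$ be the number of cycles started before time $T$. At most $N$ of them contain a switch, and at most $1+T/((1-\varepsilon)\bar HD)$ of them last $(1-\varepsilon)\bar HD$ steps or more. By Lemma 7, the expected number of the others is $o(1)\,\mathbb En_c$. Hence
$$\mathbb En_c\le(1+c\varepsilon)\big(T/(\bar HD)+N+1\big).$$
Lemma 7, (8) and $T\ge\tau$ now give
$$\mathbb E\sum_{t<T}a_t\le(1+c\varepsilon)\varrho\,(T+N\tau).$$
By (6), the other terms of (4) add at most $c_\varepsilon ND=o(N\varrho\tau)$. ∎

### D. Proof of Theorem 3 (One switch)

For a sequence $(g_t)$, put
$$G_k^-(s)=\sum_{s-k\le t<s}g_t,\qquad G^+_k(s)=\sum_{s\le t<s+k}g_t .$$
Call $(s,k)$ a *surge* if $G_k^+(s)>(1+\varepsilon)G^-_k(s)$.

**Lemma 8.** *Let $(g_t)$ have period $\ell$ and mean $\hat g$, with $g_t\ge g_{\min}>0$. For every integer $k_0\ge1$,*
$$\frac1\ell\sum_{s=0}^{\ell-1}\#\{j\ge0:(s,2^jk_0)\text{ is a surge}\}\le c_\varepsilon\log(\hat g/g_{\min}).$$

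*Proof.* Let $\Phi(k)=\ell^{-1}\sum_s\log(G_k^+(s)/k)$. By concavity, $\log g_{\min}\le\Phi(k)\le\log\hat g$. By periodicity,
$$\Phi(2k)-\Phi(k)=\frac1\ell\sum_s\log\frac{G_k^-(s)+G_k^+(s)}{2\sqrt{G_k^-(s)G_k^+(s)}} .$$
Every summand is nonnegative, and at a surge it is at least $\log\frac{2+\varepsilon}{2\sqrt{1+\varepsilon}}>0$. Sum over $k=2^jk_0$. ∎

Fix a horizon $\ell$ and a plant $\Theta$, with Riccati quantities $K=K^*$, $S$, $P$, $F$ and $\Sigma$. Let $\zeta$ be a unit eigenvector of $PF\Sigma F^\top P$ for the eigenvalue $\gamma=\gamma(\Theta)$. Put
$$h_0=\ell^{1/8},\qquad h_1=\ell^{1/4},\qquad J=\log(h_1/h_0).$$
A *random switch* draws three independent variables:

- an integer $s$, uniform in $[\varepsilon\ell,(1-\varepsilon)\ell]$;
- an index $i$, uniform in $\{1,\dots,m\}$;
- a number $h\in[h_0,h_1]$, with density $1/(Jh)$.

At time $s$ the plant changes from $\Theta$ to
$$\Theta'=\Theta+\theta\,\zeta e_i^\top S^{1/2}[-K,\,I],\qquad\theta=\sqrt{2(1-3\varepsilon)\log J/h},$$
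where $e_i$ is the $i$-th coordinate vector. The jump is $o(1)$, uniformly in the draw.

**Lemma 9.** *Let $\Theta$ range over a compact subset of the interior of $\mathcal M$ on which $\gamma>0$, and let $\ell$ be sufficiently large. Take any controller and any initial state. Let $\mathcal A_0$ and $\mathcal A_1$ be the expected losses over $\ell$ steps without a switch and with a random switch. If $\mathcal A_0\le\rho$ for some $\rho\in[\ell^{1/2},\ell^{2/3}]$, then*
$$\mathcal A_1\ge(1-16\varepsilon)\,\frac{2m\gamma\,\ell\log\log\ell}{\rho}.$$

*Proof.* Write $\mathbb E_0$ and $\mathbb E_1$ for expectation without and with the switch. Both include the draw of $(s,i,h)$, which under $\mathbb E_0$ is independent of the trajectory. Define
$$v_t=S^{1/2}(u_t-Kx_t),\qquad g_{\min}=\frac{\varepsilon\rho}{m\ell},\qquad g_t=v_{t,i}^2+g_{\min},\qquad\bar g=\frac{(1+\varepsilon)\rho}{m\ell},$$
and extend $g_t$ periodically. Without a switch $a_t=\|v_t\|^2$, so $\mathbb E_0\hat g\le\bar g$.

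Let $q_0=\lceil1/\varepsilon\rceil$ and $\mathcal K=\{2^jk_0:j\ge0,\ q_0\le k_0<2q_0\}$. Lemma 8 and Jensen's inequality give
$$\mathbb E_0\,\#\{j\in\mathcal K:(s,j)\text{ is a surge}\}\le c_\varepsilon. \tag{12}$$

Let $k$ be the largest element of $\mathcal K\cup\{0\}$ with $G_k^-(s)\le h$. Then $k\le h/g_{\min}\le c_\varepsilon\ell^{3/4}$, so the windows below lie within $[0,\ell)$. Given the draw, $k$ is $\mathcal F_s$-measurable. It thus has the same law with and without the switch.

*Step 1: the predicted window is long.* Let $k'=\#\{j\ge1:G_j^-(s)\le h\}$. Consecutive elements of $\mathcal K$ have ratio at most $1+\varepsilon$, so $k\ge(1-\varepsilon)k'-q_0$. Integration over $h$ gives
$$\mathbb E_0\frac{k'}h=\frac1J\sum_{j\ge1}\mathbb E_0\Big(\frac1{\max(G_j^-(s),h_0)}-\frac1{h_1}\Big)_+ .$$

Keep only the indices with $h_0/\varepsilon\le j\bar g\le\varepsilon h_1$. Averaging over $s$ gives $\mathbb E_0G_j^-(s)\le j\bar g/(1-3\varepsilon)$. Bound the maximum by the sum and apply Jensen's inequality. Each retained term is then at least $(1-5\varepsilon)/(j\bar g)$. The sum of $1/j$ over these indices is $(1-o(1))J$. Hence
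$$\mathbb E_1[k/h]=\mathbb E_0[k/h]\ge(1-7\varepsilon)/\bar g. \tag{13}$$

*Step 2: the controller rarely probes harder in that window.* Let
$$U=\{G_k^+(s)>(1+\varepsilon)h\}.$$
On $U$, the pair $(s,k)$ is a surge. Also, $k=j$ requires $h\ge G_j^-(s)\ge jg_{\min}$. By (12),
$$\mathbb E_0\Big[\frac kh\mathbf 1_U\Big]\le\frac1J\,\mathbb E_0\sum_{j\in\mathcal K}\mathbf 1\{(s,j)\text{ is a surge}\}\;j\int_{jg_{\min}}^\infty\frac{dh}{h^2}\le\frac{c_\varepsilon}{Jg_{\min}}. \tag{14}$$

Fix the draw. Let $\sigma$ be the first $t\in[s,s+k)$ with $\sum_{s\le j\le t}g_j>(1+\varepsilon)h$, and let $\sigma=s+k$ if there is none. This is a stopping time, and $U=\{\sigma<s+k\}\in\mathcal F_\sigma$.

After the switch, $x_{t+1}=Ax_t+Bu_t+\theta v_{t,i}\zeta+w_t$. The log-likelihood ratio of the switched to the unswitched law on $\mathcal F_\sigma$ is therefore
$$\mathcal L=\theta\sum_{s\le t<\sigma}v_{t,i}\,\zeta^\top w_t+\frac{\theta^2}2\sum_{s\le t<\sigma}v_{t,i}^2 .$$
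The second term is at most $(1-2\varepsilon)\log J$. Under the switched law, the first has mean zero and variance at most $2\log J$. By Chebyshev's inequality, $\mathcal L>(1-\varepsilon)\log J$ has probability $o(1)$ under that law.

Change measure on the complementary event, and use $k/h\le1/g_{\min}$ and (14). This gives
$$\mathbb E_1\Big[\frac kh\mathbf 1_U\Big]\le J^{1-\varepsilon}\,\mathbb E_0\Big[\frac kh\mathbf 1_U\Big]+\frac{o(1)}{g_{\min}}=\frac{o(1)}{\bar g}.$$
Together with (13), we obtain
$$\mathbb E_1\Big[\frac kh\mathbf 1_{U^c}\Big]\ge\frac{1-8\varepsilon}{\bar g}. \tag{15}$$

*Step 3: staying near the old gain is costly.* Work under the switched law, conditionally on the draw and on $\mathcal F_s$. Let $K',F',\Sigma'$ be the Riccati quantities of $\Theta'$, and put $f=(K'-K)^\top S^{1/2}e_i$. By Lemma 2,
$$f=-\theta F^\top P\zeta+O(\theta^2),\qquad f^\top\Sigma'f=(1+o(1))\gamma\theta^2 .$$

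Let $X=\sum_{s\le t<s+k}a_t$. Define $x'_s=x_s$ and $x'_{t+1}=F'x'_t+w_t$. By stability, $\sum_{s\le t<s+k}\|x_t-x_t'\|^2\le cX$. Moreover,
$$v_{t,i}=f^\top x_t+e_i^\top S^{1/2}(u_t-K'x_t).$$
Let $Y$ be the Euclidean norm of the vector $(f^\top x'_t)_{s\le t<s+k}$. On $U^c$, the triangle inequality gives
$$Y\le\sqrt{2h}+(1+c\theta)\sqrt X .$$

That vector is conditionally Gaussian. Its covariance has norm at most $c\theta^2$ and trace at least $kf^\top\Sigma'f-c\theta^2$. By the Gaussian Poincaré inequality, $Y$ has conditional variance at most $c\theta^2$. Its conditional mean $\bar Y$ thus satisfies $\bar Y^2\ge kf^\top\Sigma'f-c\theta^2$, whatever $x_s$ is. Young's inequality gives
$$X\ge(1-2\varepsilon)\bar Y^2\mathbf 1_{U^c}-c_\varepsilon\big(h+(Y-\bar Y)^2\big).$$
Taking expectations and inserting the value of $\theta$ yields
$$\mathcal A_1\ge2(1-3\varepsilon)^2\gamma\log J\;\mathbb E_1\Big[\frac kh\mathbf 1_{U^c}\Big]-c_\varepsilon\ell^{1/4}.$$
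The claim follows from (15), since $1/\bar g\ge\ell^{1/3}/2$ and $\log J=\log\log\ell-\log8$. ∎

It remains to pass from loss to regret.

**Lemma 10.** *Let $T\ge\tau$ and $T'=T-\lceil\log\tau\rceil$. Suppose that all modes lie within $o(1)$ of a fixed plant, and that there are at most $N$ switches, all before $T'$. Then every controller satisfies*
$$\mathrm{Reg}_T\ge(1-o(1))\,\mathbb E\sum_{t<T'}a_t-c(N+\log\tau).$$

*Proof.* We may assume that the regret is finite. The optimal $j$-step cost matrices with zero terminal cost increase to $P$, uniformly on $\mathcal M$ by Dini's theorem. The last $T-T'$ steps thus contribute at least $\mathbb E\,x_{T'}^\top(P_{T'}-o(1)I)x_{T'}-c\log\tau$ to the regret. Applying (4) at time $T'$ gives
$$\mathrm{Reg}_T\ge\mathbb E\sum_{t<T'}a_t-o(1)\sum_{t\in\mathcal T}\mathbb E\|x_t\|^2-c\log\tau,$$
where $\mathcal T$ consists of $T'$ and the switches.

The matrices $F(\Theta_t)$ are strict contractions in a common norm. Hence, for some $\lambda<1$,
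$$\mathbb E\|x_t\|^2\le c+c\sum_{j<t}\lambda^{t-j}\,\mathbb Ea_j .$$
The sum over $\mathcal T$ is therefore at most $c(N+1+\mathbb E\sum_{t<T'}a_t)$. ∎

To prove Theorem 3, take $\tau=T$ and $\ell=T'$. Lemma 10 gives $\mathcal A_0\le(1+o(1))\rho$. By Lemma 9, some draw of the switch has expected loss at least $(1-17\varepsilon)\,2m\gamma T\log\log T/\rho$. Apply Lemma 10 to that sequence, and choose $\varepsilon$ small in terms of $\delta$. ∎

### E. Proof of Theorem 1 and Corollary 1 (Many switches)

Put $\tau=T/N$ and $L=\log\log\tau$. Theorem 2 gives the upper bound.

For the lower bounds, Assumption 1 provides a closed ball in the interior of $\mathcal M$ on which $\gamma\ge(1-\varepsilon)\bar\gamma$. Let $\Theta_\star$ be its center. We construct random mode sequences, independent of the noise and the seed. It suffices to bound their average regret from below.

Start at $\Theta_\star$ and place $n_b$ consecutive blocks of length $\ell$ in $[0,T')$, with $\ell$ comparable to $\tau$. In each block, with a fixed probability $p\in(0,1)$, perform a random switch from the current plant. After a fixed number of blocks, reset the plant to $\Theta_\star$, and repeat. All modes then stay within $o(1)$ of $\Theta_\star$. Switches are at least $\varepsilon\ell\ge\tau_0$ steps apart.

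Condition on everything before a block. Its expected loss is $(1-p)\mathcal A_0+p\mathcal A_1$, and we claim that
$$(1-p)\mathcal A_0+p\mathcal A_1\ge(1-c\varepsilon)\sqrt{8p(1-p)\,m\bar\gamma\,\ell L}. \tag{16}$$
This is immediate if $\mathcal A_0>\ell^{2/3}$. Otherwise apply Lemma 9 with $\rho=\max(\mathcal A_0,\sqrt\ell)$. Then use $\mathcal A_0\ge\rho-\sqrt\ell$ and the inequality of arithmetic and geometric means.

*Any $N\ge1$.* Take $p=1/2$, $n_b=\lceil N/2\rceil$ and $\ell=\lfloor T'/n_b\rfloor$, and reset between any two consecutive blocks. There are at most $2n_b-1\le N$ switches. By (16) and Lemma 10, the average regret is at least $(1-c\varepsilon)\sqrt{m\bar\gamma NTL}$. Since $1/\sqrt8>1/3$, a small fixed $\varepsilon$ gives the first lower bound.

*Large $N$.* Take
$$p=\varepsilon,\qquad \ell=\lceil\varepsilon(1+3\varepsilon)\tau\rceil,\qquad n_b=\lfloor T'/\ell\rfloor .$$
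Reset between consecutive groups of $\lceil\varepsilon^{-2}\rceil$ blocks. This uses at most $\varepsilon N$ switches. Stop making random switches once $\lfloor(1-\varepsilon)N\rfloor$ have occurred, so that the total is at most $N$.

Without this cap, the number of random switches is binomial with mean at most $N/(1+3\varepsilon)$. For large $N$, the cap is therefore reached with probability at most $\varepsilon$, and also $n_b\ell\ge(1-\varepsilon)T$. Inequality (16) holds for each block that starts before the cap is reached. With Lemma 10, the average regret is at least
$$(1-c\varepsilon)\,\frac T\ell\sqrt{8\varepsilon m\bar\gamma\,\ell L}\ge(1-c\varepsilon)\sqrt{8m\bar\gamma\,NTL}.$$
This proves Theorem 1.

For Corollary 1, a sequence with dwell time $\tau$ has at most $2T/\tau$ switches, so Theorem 2 gives the upper bound. For the lower bound, use the first construction with its fixed $\varepsilon$ and
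$$N=\max\{1,\lfloor\varepsilon T/(2\tau)\rfloor\}.$$
Then $T/N$ is comparable to $\tau$. Either there is at most one switch, or the switches are at least $\varepsilon\ell\ge\varepsilon T/(2N)\ge\tau$ steps apart. ∎

### F. Proof of Proposition 1 (Announced switches)

Run Algorithm 1 with $\tau=T/N$, $\varepsilon=\varepsilon_0$, $\eta=\eta_0$, $D=H$ and no alarms. Let monitoring continue indefinitely. After each announcement, finish the current round and start a new cycle. Lemmas 4 and 5 and the bound (6) still hold.

Consider a mode $\Theta$ that lasts $d$ steps, and its frozen run. The unfinished round and the first $2H$ rounds cost at most $cH$. By Lemma 4, (11) and the boundedness of $\mathcal M$, the error $e=\|\hat\Theta-\Theta\|$ satisfies $\mathbb Ee^4\le c/H^2$.

If the resulting gain is close, each monitoring round completes its pause with probability at least $1/2$. The expected number of such rounds started within $d$ steps is then at most $2(1+d/H)$, and each costs at most $c(1+He^2)$.

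The gain fails to be close with probability at most $c/H^2$. In that case at most $d$ rounds occur, each costing at most $cH$.

The mode thus contributes at most $c(H+d/H)$. Summing over the modes and using (4) and (6) gives
$$\mathrm{Reg}_T\le c\big((N+1)H+T/H\big)\le c\sqrt{NT}.\qquad∎$$
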